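# A randomized dual-active-set method that is strongly polynomial for separable convex quadratic programs with totally unimodular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland's dual-active-set method for positive semi-definite quadratic programming was designed with separable network problems in mind, but with its recommended selection rule it can take exponentially many steps on them. The method has a "look-ahead" mode, in which one member of the active set is not yet satisfied. We ask what happens when every member is treated in this way. The result is a parametric active-set method which keeps dual feasibility and uses Boland's matrices. We prove that if the Hessian is diagonal, the constraint matrix is totally unimodular, and the permitted constraint violations are drawn from a suitable distribution, then from any initial active set the expected number of steps is polynomial in the numbers of variables and constraints. The bound is independent of the right-hand side, the linear costs and the quadratic weights, and it allows zero weights and degeneracy. The proof rests on the fact that the solutions of the equality subproblems lie at only polynomially many scales of distance from any fixed point.

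*Keywords:* Quadratic programming; Positive semi-definite; Active-set method; Network flows; Strongly polynomial algorithm

## 1. Introduction

Active-set methods for convex quadratic programming are fast in practice, but their termination proofs usually bound the number of steps only by the number of possible active sets. This is true of the dual method of Goldfarb and Idnani [13] and of its extension by Boland [2] to the positive semi-definite quadratic programming problem (SDQPP):

$$\begin{array}{ll}\min & f(x,y)=\tfrac12x^{\mathrm T}Qx+p^{\mathrm T}x+\rho^{\mathrm T}y\\ \text{subject to} & C^{\mathrm T}x+D^{\mathrm T}y\geqslant b.\end{array}$$

Here $x\in\mathbb R^q$, $y\in\mathbb R^l$, $b\in\mathbb R^m$, $Q$ is positive definite and $D$ has full row rank. We put $n=q+l$ and allow either $q$ or $l$ to be zero.

Boland's extension was meant as a basis for network optimization with arc-separable costs, some of them linear [3]. In such problems $Q$ is diagonal and the constraint matrix is totally unimodular. This structure does not by itself make the method efficient. When $q=0$, the recommended choice of the most violated constraint is Dantzig's simplex rule applied to the dual, which is exponential on networks [22,9]. Disser and Mosis [8] transfer exponential lower bounds from the simplex method to other quadratic active-set methods.

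The problems themselves are known to be tractable. Végh [21] gives a strongly polynomial algorithm for separable quadratic network flows, and Cui, Li and Miao [6] extend this to integer matrices with small entries. Neither algorithm is an active-set method. Fujishige, Kitahara and Végh [12] bound the steps of active-set methods for nonnegative least squares by a polynomial in the size, norm and circuit imbalance of the least squares matrix. In our setting that matrix is $Q^{-1/2}C$, so such a bound depends on the weights and does not cover linear variables. For totally unimodular *linear* programs, randomized simplex methods with polynomial pivot bounds are known [10,5,7]. To our knowledge, no published active-set method has a step bound polynomial in the dimensions alone for arbitrary quadratic weights, even on networks.

Our starting point is Boland's look-ahead mode. It was introduced to cope with a loss of rank among the linear variables, and Boland remarks that it can be used much more widely. In this mode exactly one member of the active set is not yet satisfied. We ask whether anything is gained by allowing *all* of them to be unsatisfied, and reducing their violations together.

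The resulting method is of the parametric type studied in [17,1,11], and we claim no novelty for its individual steps. Our contribution is a bound on their number. If $Q$ is diagonal, the constraint matrix is totally unimodular, and the permitted violations are drawn at random as in Section 4.1, then the expected number of steps from any initial active set is

$$O\big(n\,(m+l^2)\,(m+qn)\log 2n\big).$$

For other integer constraint matrices the bound is also polynomial in the largest subdeterminant. The result concerns the modified method: we do not obtain a polynomial selection rule for Boland's original algorithm.

The linear programming analysis of Dadush and Hähnle [7] uses the fact that each basis is optimal on a wide cone of parameters. With a quadratic term, the region on which an active set is optimal need not be a cone and can be arbitrarily thin. We use instead a property of Boland's equality subproblems. There may be exponentially many of them, but the distances of their solutions from any fixed point take only $O(m+qn)$ orders of magnitude.

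In Section 2 we recall Boland's method. In Section 3 we prove the property just described. In Section 4 we present the algorithm, illustrate it on a small example and bound its expected number of steps. We then specialize to networks and show that equal violations cannot replace random ones.

## 2. The dual-active-set method of Boland

Write $v=(x,y)$, and let $H$ be the Hessian of $f$. Let $E=\binom CD$ have columns $a_j=(c_j,d_j)$, and let $s_j(v)=a_j^{\mathrm T}v-b_j$ be the slack in constraint $j$. A subscript $\mathscr A$ selects the columns or entries with indices in $\mathscr A$. The problem with $b$ replaced by $\beta$ is called the SDQPP($\beta$).

We call $\mathscr A$ *admissible* if $E_{\mathscr A}$ has independent columns and $D_{\mathscr A}$ has rank $l$. The rank condition gives

$$z\ne0,\quad E_{\mathscr A}^{\mathrm T}z=0\quad\Longrightarrow\quad\text{the $x$-part of $z$ is nonzero, so } z^{\mathrm T}Hz>0. \tag{1}$$

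It follows, as in [2, Proposition 1], that for admissible $\mathscr A$ the system

$$E_{\mathscr A}^{\mathrm T}v=\beta_{\mathscr A},\qquad \nabla f(v)=E_{\mathscr A}\lambda \tag{2}$$

has a unique solution. In terms of Boland's matrices $B$, $G$ and $\phi$, which depend only on $Q$ and $E_{\mathscr A}$, it is

$$v^{\mathscr A}(\beta)=B^{\mathrm T}\beta_{\mathscr A}-G\binom p\rho,\qquad \lambda^{\mathscr A}(\beta)=\phi\,\beta_{\mathscr A}+B\binom p\rho. \tag{3}$$

We collect the multipliers and slacks in a vector of *margins* $\mu^{\mathscr A}(\beta)\in\mathbb R^m$:

$$\mu_i^{\mathscr A}(\beta)=\begin{cases}\lambda_i^{\mathscr A}(\beta), & i\in\mathscr A,\\ a_i^{\mathrm T}v^{\mathscr A}(\beta)-\beta_i, & i\notin\mathscr A.\end{cases}$$

If $\mu^{\mathscr A}(\beta)\geqslant0$, then $v^{\mathscr A}(\beta)$ solves the SDQPP($\beta$).

For $j\notin\mathscr A$, the step directions $z=Ga_j$ and $r=Ba_j$ form the unique solution of $Hz+E_{\mathscr A}r=a_j$, $E_{\mathscr A}^{\mathrm T}z=0$. If $z=0$ then $a_j=E_{\mathscr A}r$. Otherwise $\mathscr A\cup\{j\}$ is admissible, and $a_j^{\mathrm T}z=z^{\mathrm T}Hz>0$ by (1). In that case, giving constraint $j$ a multiplier $t$ moves the solution by $tz$, by (3). Hence

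$$\mu_j^{\mathscr A\cup\{j\}}(\beta)=-\frac{\mu_j^{\mathscr A}(\beta)}{a_j^{\mathrm T}z}\qquad\text{for every }\beta. \tag{4}$$

Boland's method starts from an *initial active set* $\mathscr A_0$, meaning that $|\mathscr A_0|=l$, $D_{\mathscr A_0}$ is invertible and $D_{\mathscr A_0}^{-1}\rho\geqslant0$. Such a set exists whenever the SDQPP has a solution, and finding one is a linear feasibility problem. We take $\mathscr A_0$ as given.

The method repeatedly selects a violated constraint $j$ and drives its slack to zero, deactivating any constraint whose multiplier reaches zero on the way. In look-ahead mode, $j$ is placed in $\mathscr A$ before it is satisfied. The iterate is then $v^{\mathscr A}(\beta)$, where $\beta$ agrees with $b$ except that $\beta_j<b_j$, and it moves towards the *look-ahead point*

$$\bar v^{\mathscr A}=v^{\mathscr A}(b).$$

## 3. Look-ahead points in the separable case

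Throughout this section $Q$ is diagonal and $E$ is an integer matrix. We first recall two standard tools, and then use them to locate the look-ahead points.

### 3.1. Circuits

For $z\in\mathbb R^n$ put $\hat z=(z,E^{\mathrm T}z)$ and $\|z\|=\|\hat z\|_\infty$. A *circuit* is a nonzero integer vector $g$ with coprime entries such that the support of $\hat g$ is minimal among those of the nonzero vectors $\hat z$. Let

$$\Delta=\max\{\|g\|:g\text{ a circuit}\},\qquad \eta=n\Delta.$$

By Cramer's rule, $\Delta$ is at most the largest absolute subdeterminant of $(E\ \ I)$. In particular, $\Delta=1$ when $E$ is totally unimodular.

**Lemma 1.** *For every $z\neq0$ there is a circuit $g$ such that, whenever $\hat g_i\ne0$, the entry $\hat z_i$ has the sign of $\hat g_i$ and $|\hat z_i|\geqslant\|z\|/\eta$.*

**Proof.** By the conformal decomposition theorem [19], $z$ is a sum of at most $n$ terms $\alpha_tg_t$, where $\alpha_t>0$, $g_t$ is a circuit, and every nonzero entry of $\hat g_t$ has the sign of the corresponding entry of $\hat z$. The largest coefficient $\alpha_t$ is at least $\|z\|/\eta$. There is no cancellation and $\hat g_t$ is integral, so $|\hat z_i|\geqslant\alpha_t$ on the support of $\hat g_t$. □

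We call such a $g$ a *leading circuit* of $z$. Since $Q$ is diagonal, it satisfies

$$g^{\mathrm T}Hz=\sum_{i=1}^qQ_{ii}|g_i||z_i|\geqslant0,\quad\text{with equality only if the $x$-part of $g$ is zero.} \tag{5}$$

### 3.2. Sensitivity to the right-hand side

We will use the following nondegeneracy condition, which Section 4.1 arranges by a symbolic perturbation.

**(ND)** *If $\lambda\geqslant0$ and $D\lambda=\rho$, then the columns $d_i$ with $\lambda_i>0$ span $\mathbb R^l$.*

Under (ND), every feasible SDQPP($\beta$) has exactly one solution. Indeed, the existence of $\mathscr A_0$ bounds the objective below, so a solution exists. Its $x$-part is unique by strict convexity. An optimal multiplier vector is complementary to every solution, so (ND) then determines $y$.

The next lemma is a form of the proximity results in [14,15].

**Lemma 2.** *Let $\|\beta-\beta'\|_\infty\leqslant\delta$.*

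(i) *If $\mathscr A$ is admissible, then $\|v^{\mathscr A}(\beta')-v^{\mathscr A}(\beta)\|\leqslant\eta\delta$.*

(ii) *If (ND) holds, and $v$ and $v'$ solve the SDQPP($\beta$) and the SDQPP($\beta'$) respectively, then $\|v'-v\|\leqslant\eta\delta$.*

**Proof.** Let $z$ be the difference in question, suppose that $\|z\|>\eta\delta$, and let $g$ be a leading circuit of $z$. Then $|a_i^{\mathrm T}z|>\delta$ whenever $a_i^{\mathrm T}g\ne0$.

In case (i), $|a_i^{\mathrm T}z|\leqslant\delta$ for all $i\in\mathscr A$, so $E_{\mathscr A}^{\mathrm T}g=0$. By (2), $Hz$ is in the column space of $E_{\mathscr A}$, so $g^{\mathrm T}Hz=0$. This contradicts (1) and (5).

In case (ii), $a_i^{\mathrm T}g<0$ implies $a_i^{\mathrm T}v>a_i^{\mathrm T}v'+\delta\geqslant\beta_i$. So $g$ is a feasible direction at $v$. Similarly $-g$ is a feasible direction at $v'$. Hence

$$0\leqslant g^{\mathrm T}\nabla f(v)\leqslant g^{\mathrm T}\nabla f(v)+g^{\mathrm T}Hz=g^{\mathrm T}\nabla f(v')\leqslant0.$$

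Thus $g^{\mathrm T}\nabla f(v)=0$ and, by (5), $Hg=0$. So $f$ is constant along $v+tg$, contradicting the uniqueness of $v$. □

### 3.3. The scales of the look-ahead points

A linear function takes few orders of magnitude on small integer vectors. This idea is due to Goemans (see Radzik [18]). We prove the version that we need.

**Lemma 3.** *For any $\gamma\in\mathbb R^n$, the nonzero values of $|\gamma^{\mathrm T}g|$, with $g$ a circuit, can be covered by fewer than $2n$ intervals of the form $[\tau,4\eta\tau]$.*

**Proof.** Put $L=4\eta$. Let $\tau_1$ be the least nonzero value, and let $\tau_{t+1}$ be the least value which is at least $L\tau_t$, for as long as one exists. The intervals $[\tau_t,L\tau_t]$ cover all the nonzero values.

Suppose that $\tau_{2n}$ exists, and choose circuits $g_t$ with $\gamma^{\mathrm T}g_t=\tau_t$. Consider the $L^{2n}$ sums $\sum_{t=1}^{2n}e_tg_t$ with $e_t\in\{0,\dots,L-1\}$. They have distinct inner products with $\gamma$, because $(L-1)\sum_{t'<t}\tau_{t'}<\tau_t$. But they are integer vectors with entries of absolute value at most $2\eta(L-1)$, and there are only $(L^2-L+1)^n<L^{2n}$ such vectors. □

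Let $\nu\leqslant q$ be the number of distinct values of $\lfloor\log_2Q_{ii}\rfloor$.

**Theorem 1.** *Let $Q$ be diagonal, let $E$ be integral, and let $v^*\in\mathbb R^n$ be any point. Let $\mathscr D$ be the set of nonzero numbers among*

$$|s_i(v^*)|\quad(1\leqslant i\leqslant m)\qquad\text{and}\qquad\|\bar v^{\mathscr A}-v^*\|\quad(\mathscr A\text{ admissible}).$$

*Then $\mathscr D$ can be covered by $m+2\nu n$ intervals of the form $[\tau,(2\eta)^3\tau]$.*

**Proof.** We use one interval, with $\tau=|s_i(v^*)|$, for each nonzero slack. Now let $\mathscr A$ be admissible with $z=\bar v^{\mathscr A}-v^*\neq0$, and let $g$ be a leading circuit of $z$.

Suppose first that $a_i^{\mathrm T}g\ne0$ for some $i\in\mathscr A$. Since $a_i^{\mathrm T}z=-s_i(v^*)$, Lemma 1 gives

$$|s_i(v^*)|\leqslant\|z\|\leqslant\eta|s_i(v^*)|,$$

so $\|z\|$ is already covered.

Otherwise $E_{\mathscr A}^{\mathrm T}g=0$, and so $g^{\mathrm T}\nabla f(\bar v^{\mathscr A})=0$ by (2). Put $\gamma=\nabla f(v^*)$, which does not depend on $\mathscr A$. Then

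$$|\gamma^{\mathrm T}g|=g^{\mathrm T}Hz=\sum_{i=1}^qQ_{ii}|g_i||z_i|.$$

By (1), the $x$-part of $g$ is nonzero. Let $Q_{kk}$ be the largest weight on its support. The sum is at least $Q_{kk}\|z\|/\eta$ and at most $\eta Q_{kk}\|z\|$, so

$$\frac{|\gamma^{\mathrm T}g|}{\eta\,Q_{kk}}\leqslant\|z\|\leqslant\frac{\eta\,|\gamma^{\mathrm T}g|}{Q_{kk}}.$$

Now $|\gamma^{\mathrm T}g|$ lies in one of the intervals $[\tau,4\eta\tau]$ of Lemma 3, and $Q_{kk}$ lies in one of $\nu$ intervals $[2^e,2^{e+1}]$. Each of these at most $2\nu n$ pairs confines $\|z\|$ to the interval $[\tau/(2^{e+1}\eta),\,4\eta^2\tau/2^e]$, whose endpoints have ratio $8\eta^3$. □

The product $\nu n$ cannot be replaced by a sum. Take the constraints $v\geqslant0$ and $\sum_iv_i\leqslant0$, with $p=0$ and $v^*=0$. Activating every constraint except the bounds on $x_i$ and $y_t$ gives a look-ahead point of norm $|\rho_t|/Q_{ii}$. These $ql$ numbers can be separated by arbitrarily large ratios.

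We will apply Theorem 1 in the following form.

**Corollary 1.** *In the setting of Theorem 1, let $h(\theta)$ be the largest element of $\mathscr D\cup\{0\}$ not exceeding $2\eta\theta$. Then*

$$\int_0^\infty\frac{h(\theta)}{\theta^2}\,\mathrm d\theta\ \leqslant\ \Lambda\stackrel{\rm def}{=}2\eta\,(m+2\nu n)\big(1+3\ln(2\eta)\big).$$

**Proof.** Let $\delta_1<\dots<\delta_T$ be the elements of $\mathscr D$, and put $\delta_{T+1}=\infty$. The integral equals $2\eta\sum_t(1-\delta_t/\delta_{t+1})$. Consider the elements lying in one covering interval. The largest contributes at most $1$ to the sum. Each of the others contributes at most $\ln(\delta_{t+1}/\delta_t)$, and these logarithms add up to at most $3\ln(2\eta)$. □

## 4. The dual-active-set method with simultaneous look-ahead

We fix a vector $u>0$ of *tolerances* and allow constraint $i$ to be violated by $\theta u_i$, with the active constraints violated by exactly this amount. The iterate is thus $v^{\mathscr A}(b-\theta u)$. As $\theta$ decreases it moves towards the look-ahead point, and the active set changes whenever a margin reaches zero. Sections 4.1 and 4.2 apply to any SDQPP with an initial active set.

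### 4.1. Tolerances and degeneracy

Put $K=8^m$ and $\omega=\max_j\|D_{\mathscr A_0}^{-1}d_j\|_1$, with $\omega=1$ if $l=0$. Note that $\omega\geqslant1$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{1,\dots,K\}$, and set

$$u_i=\frac{\xi_i}{2\omega K}\quad(i\in\mathscr A_0),\qquad u_j=\frac12+\frac{\xi_j}{2K}\quad(j\notin\mathscr A_0). \tag{6}$$

All tolerances lie in $(0,1]$, and

$$u_j>(D_{\mathscr A_0}^{-1}d_j)^{\mathrm T}u_{\mathscr A_0}\qquad\text{for all }j\notin\mathscr A_0. \tag{7}$$

To obtain (ND) we use the classical lexicographic perturbation, replacing $\rho$ by

$$\rho+D_{\mathscr A_0}(\varepsilon,\varepsilon^2,\dots,\varepsilon^l)^{\mathrm T}.$$

For all small $\varepsilon>0$ this vector lies in no proper subspace spanned by columns of $D$. So (ND) holds, and $\mathscr A_0$ remains an initial active set.

No numerical value of $\varepsilon$ is needed. Each test in the algorithm below asks for the sign of a polynomial in $\varepsilon$ of degree at most $l$, which is read from its lowest nonzero coefficient. There are finitely many pairs $(\mathscr A,u)$, so a single small $\varepsilon>0$ reproduces all the symbolic runs. An active set which is optimal for all small $\varepsilon$ is optimal at $\varepsilon=0$, and infeasibility does not involve $\rho$. Since our bounds do not involve $\rho$ either, we may assume (ND) from now on.

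### 4.2. The dual-active-set algorithm

#### 4.2.1. The algorithm

In the algorithm, $B$ and $G$ always refer to the current active set.

> Draw $u$ according to (6) and set $\mathscr A\leftarrow\mathscr A_0$.
>
> **loop**
>
> 1. Use (3) to find $\bar\mu$ and $\dot\mu$ such that $\mu^{\mathscr A}(b-\theta u)=\bar\mu+\theta\dot\mu$ for all $\theta$.
> 2. **if** $\bar\mu\geqslant0$ **then** STOP ($\bar v^{\mathscr A}$ is optimal).
> 3. Set $\theta\leftarrow\max\{-\bar\mu_i/\dot\mu_i:\bar\mu_i<0\}$, let $j$ attain the maximum, and set $\mu\leftarrow\bar\mu+\theta\dot\mu$.
> 4. **if** $j\in\mathscr A$ **then** set $\mathscr A\leftarrow\mathscr A\setminus\{j\}$ (*deactivation*).
> 5. **else if** $Ga_j\ne0$ **then** set $\mathscr A\leftarrow\mathscr A\cup\{j\}$ (*activation*).
> 6. **else** set $r\leftarrow Ba_j$. If $r\leqslant0$, STOP (the problem is infeasible). Otherwise let $k$ attain $\min\{\mu_i/r_i:i\in\mathscr A,\ r_i>0\}$ and set $\mathscr A\leftarrow(\mathscr A\cup\{j\})\setminus\{k\}$ (*exchange*).
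>
> **endloop**

If $j$ or $k$ is ever not unique, the algorithm restarts with a fresh $u$. We call the computation with one $u$ an *attempt*. A *step* is a deactivation, an activation or an exchange.

**Lemma 4.** *At the start of each pass through the loop, $\mathscr A$ is admissible and $\mu^{\mathscr A}(b-tu)>0$ for all $t$ slightly below the value of $\theta$ from the previous pass (for all large $t$, in the first pass). The values of $\theta$ in an attempt are positive and strictly decreasing, and $\mu\geqslant0$ in line 3.*

**Proof.** For $\mathscr A_0$ the multipliers are $D_{\mathscr A_0}^{-1}\rho$, which is positive by (ND). Neither they nor $x$ depend on $\theta$. For $j\notin\mathscr A_0$ we therefore have $\dot\mu_j=u_j-(D_{\mathscr A_0}^{-1}d_j)^{\mathrm T}u_{\mathscr A_0}$, which is positive by (7). This proves the first assertion for the first pass.

Suppose that it holds at the start of a pass which reaches line 3, and take $t>0$ as in the assertion. If $\bar\mu_i<0$, then $\dot\mu_i>0$ and $-\bar\mu_i/\dot\mu_i<t$. So $0<\theta<t$. If $\bar\mu_i\geqslant0$, then $\mu_i>0$ by interpolation between $0$ and $t$. Thus $\mu\geqslant0$, and its zero entries are exactly the maximizers in line 3.

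Assume that $j$ is the only maximizer. Put $\beta=b-\theta u$, and let $\mathscr A'$ be the new active set. It suffices to show that $\mathscr A'$ is admissible, that $\mu^{\mathscr A'}(\beta)\geqslant0$ has a single zero entry, and that this entry has negative slope in $\theta$.

After a deactivation, $\mathscr A'$ is the support of a dual feasible vector, so it is admissible by (ND). After an activation it is admissible because $Ga_j\neq0$. In both cases $\mu^{\mathscr A'}(\beta)=\mu$, and (4) shows that the slope of the $j$th margin changes from positive to negative.

In an exchange, $a_j=E_{\mathscr A}r$ with $r_k>0$. So $E_{\mathscr A'}$ has independent columns and the same column space as $E_{\mathscr A}$, and $\mathscr A'$ is admissible. At $\beta$ the primal point is unchanged. The new multipliers are $\mu_k/r_k>0$ for $j$, and $\mu_i-r_i\mu_k/r_k\geqslant0$ for $i\in\mathscr A\setminus\{k\}$. Hence $\mu^{\mathscr A'}(\beta)\geqslant0$, and its zero entries are exactly the minimizers in line 6. Finally, for every $\beta'$ we have $\mu_j^{\mathscr A}(\beta')=r^{\mathrm T}\beta'_{\mathscr A}-\beta'_j$, and solving $a_j=E_{\mathscr A}r$ for $a_k$ gives

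$$\mu_k^{\mathscr A'}(\beta')=-\mu_j^{\mathscr A}(\beta')/r_k.$$

So the $k$th margin has negative slope. □

**Lemma 5.** *An attempt ends in a restart with probability at most $\binom m2 4^{-m}\leqslant\frac12$.*

**Proof.** By the preceding proof, a restart yields an admissible $\mathscr A$, a value $\theta>0$ and indices $i\ne j$ such that $\mu^{\mathscr A}(b-\theta u)$ is nonnegative and vanishes at $i$ and $j$. By (ND), $D_{\mathscr A\setminus\{i,j\}}$ then has rank $l$. Fix a triple $(\mathscr A,i,j)$ with this rank property.

The affine map $\beta\mapsto\mu^{\mathscr A}(\beta)$ is onto $\{\mu:D_{\mathscr A}\mu_{\mathscr A}=\rho\}$. To obtain a given $\mu$, take $v=(Q^{-1}(C_{\mathscr A}\mu_{\mathscr A}-p),0)$ and choose $\beta$ so that the constraints in $\mathscr A$ are tight and the others have the required slacks. By the rank property, the pair $(\mu_i,\mu_j)$ therefore takes every value in $\mathbb R^2$.

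So the set $Z$ of those $\beta$ at which both margins vanish is an affine space of dimension $m-2$. If $b-\theta u\in Z$ with $\theta>0$, then $u$ lies in the linear span of $b-Z$, which is contained in a fixed hyperplane. This has probability at most $1/K$, and there are at most $2^m\binom m2$ choices of $\mathscr A$ and $\{i,j\}$. □

The dual of the SDQPP is to maximize

$$\psi(\lambda)=b^{\mathrm T}\lambda-\tfrac12(C\lambda-p)^{\mathrm T}Q^{-1}(C\lambda-p)$$

subject to $D\lambda=\rho$ and $\lambda\geqslant0$. The next theorem shows that the algorithm is a dual method in the same sense as Boland's.

**Theorem 2.** *With probability one, the algorithm solves the SDQPP or correctly declares it infeasible. The multipliers found in line 3, extended by zeros, are dual feasible, and within an attempt their dual objective values are non-decreasing.*

**Proof.** Within an attempt, $\theta$ is determined by $\mathscr A$ and strictly decreases. So every attempt is finite, and by Lemma 5 some attempt stops, with probability one. A stop in line 2 is clearly correct. At a stop in line 6 we have $r\leqslant0$ and $r^{\mathrm T}b_{\mathscr A}-b_j=\bar\mu_j<0$. Any feasible $v$ would then satisfy $a_j^{\mathrm T}v=r^{\mathrm T}E_{\mathscr A}^{\mathrm T}v\leqslant r^{\mathrm T}b_{\mathscr A}<b_j$, which is impossible.

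By Lemma 4, the multiplier vector at $\theta$ is optimal for the dual of the SDQPP($b-\theta u$). That is, it maximizes $\psi(\lambda)-\theta u^{\mathrm T}\lambda$ over the dual feasible set. Let $\lambda$ and $\lambda'$ correspond to $\theta>\theta'$. Adding the two optimality inequalities gives $u^{\mathrm T}(\lambda'-\lambda)\geqslant0$, and hence $\psi(\lambda')-\psi(\lambda)\geqslant\theta'u^{\mathrm T}(\lambda'-\lambda)\geqslant0$. Feasibility and monotonicity persist as $\varepsilon\to0$. □

#### 4.2.2. A sample problem

Consider the problem

$$\begin{array}{ll}\min & \tfrac12x^2+6y\\ \text{subject to} & y\geqslant0,\quad x+y\geqslant13,\quad x\geqslant10,\end{array}$$

with $\mathscr A_0=\{1\}$ and $u=(\frac18,1,\frac58)$. The algorithm proceeds as follows.

| $\mathscr A$ | $\mu_1$ | $\mu_2$ | $\mu_3$ | new $\theta$ | step |
|---|---|---|---|---|---|
| $\{1\}$ | $6$ | $-13+\frac78\theta$ | $-10+\frac58\theta$ | $16$ | activate 3 |
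| $\{1,3\}$ | $6$ | $-3+\frac14\theta$ | $10-\frac58\theta$ | $12$ | replace 3 by 2 |
| $\{1,2\}$ | $-7+\frac78\theta$ | $13-\frac78\theta$ | $3-\frac14\theta$ | $8$ | deactivate 1 |
| $\{2\}$ | $7-\frac78\theta$ | $6$ | $-4+\frac58\theta$ | $\frac{32}5$ | activate 3 |
| $\{2,3\}$ | $3-\frac14\theta$ | $6$ | $4-\frac58\theta$ | | stop |

The solution is $(x,y)=(10,3)$. Constraint 3 enters and leaves the active set before it has ever been satisfied, which cannot happen in Boland's method.

### 4.3. The expected number of steps

We say that constraint $j$ *enters* when it is added to $\mathscr A$ by an activation or an exchange. To count its entries, we fix all tolerances except $u_j$. An entry can then occur only when a function independent of $u_j$ takes the value $u_j$. This use of deferred decisions is familiar from smoothed analysis (see, for example, [4]). Theorem 1 allows us to bound the total variation of that function over all $\theta>0$.

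Let $\ell_j$ be the length of the range of $u_j$ in (6). Thus $\ell_j=1/(2\omega)$ for $j\in\mathscr A_0$, and $\ell_j=1/2$ otherwise.

**Lemma 6.** *If $Q$ is diagonal and $E$ is integral, the expected number of times that constraint $j$ enters during one attempt is at most*

$$\frac{2\Lambda}{\ell_j}+\frac{2^{m+1}+1}{K}.$$

**Proof.** Condition on all $u_i$ with $i\ne j$, and let $u'$ be $u$ with its $j$th entry replaced by $1$. For each $\theta>0$ at which the SDQPP($b-\theta u'$) is feasible, let $v(\theta)$ be its unique solution and put

$$F(\theta)=-s_j(v(\theta))/\theta.$$

For each admissible $\mathscr A$ not containing $j$, put

$$I_{\mathscr A}=\{\theta>0:\ \mu^{\mathscr A}(b-\theta u')\geqslant0,\ \ s_j(v^{\mathscr A}(b-\theta u'))\leqslant0\}.$$

This set is defined by linear inequalities in $\theta$, so it is an interval, possibly empty. Neither $F$ nor $I_{\mathscr A}$ depends on $u_j$. On $I_{\mathscr A}$ we have $v(\theta)=v^{\mathscr A}(b-\theta u')$, and therefore

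$$0\leqslant F(\theta)\leqslant1\qquad\text{and}\qquad F(\theta)=-\frac{s_j(\bar v^{\mathscr A})}{\theta}+\text{constant}. \tag{8}$$

Suppose that $j$ enters at the value $\theta$, when the active set is $\mathscr A$. Since $j\notin\mathscr A$, replacing $u$ by $u'$ changes only the $j$th margin, and does not decrease it. So $\theta\in I_{\mathscr A}$ and $F(\theta)=u_j$. Also $s_j(\bar v^{\mathscr A})=\bar\mu_j<0$, so $F$ is strictly monotone on $I_{\mathscr A}$. By Lemma 4, distinct entries occur at distinct values of $\theta$.

The intervals $I_{\mathscr A}$ have at most $2^m$ endpoints in $(0,\infty)$. An entry occurs at a given endpoint with probability at most $1/K$. The endpoints cut $(0,\infty)$ into at most $2^m+1$ open intervals. Let $\mathscr J$ consist of those which meet, and hence lie in, some $I_{\mathscr A}$. By strict monotonicity, at most one entry occurs in each $J\in\mathscr J$, and it requires $u_j\in F(J)$. The set $F(J)$ is an interval of length $\int_J|F'|$, and the possible values of $u_j$ have spacing $\ell_j/K$. So the expected number of entries is at most

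$$\frac1{\ell_j}\sum_{J\in\mathscr J}\int_J|F'(\theta)|\,\mathrm d\theta+\frac{2^{m+1}+1}K. \tag{9}$$

It remains to bound the integrals. Let $\mathbf 1$ be the vector of ones, let $\theta^*$ be the least $\theta\geqslant0$ for which the SDQPP($b-\theta\mathbf 1$) is feasible, and let $v^*$ solve that problem. (If the SDQPP is feasible, $v^*$ is its solution.) Define $\mathscr D$ and $h$ from $v^*$ as in Section 3.3.

Let $\theta\in I_{\mathscr A}$. Since $u'\leqslant\mathbf 1$, the point $v(\theta)$ is feasible for $b-\theta\mathbf 1$. Hence $\theta^*\leqslant\theta$, and so $\|\theta u'-\theta^*\mathbf 1\|_\infty\leqslant\theta$. Lemma 2 gives

$$\|v(\theta)-v^*\|\leqslant\eta\theta\qquad\text{and}\qquad\|v(\theta)-\bar v^{\mathscr A}\|\leqslant\eta\theta.$$

By (8) we also have $|s_j(v(\theta))|\leqslant\theta$. Thus $\|\bar v^{\mathscr A}-v^*\|$ and $|s_j(v^*)|$ are both at most $2\eta\theta$. Both belong to $\mathscr D\cup\{0\}$, so both are at most $h(\theta)$. On an interval $J\subseteq I_{\mathscr A}$ it follows that

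$$|F'(\theta)|=\frac{|s_j(\bar v^{\mathscr A})|}{\theta^2}\leqslant\frac{|s_j(v^*)|+\|\bar v^{\mathscr A}-v^*\|}{\theta^2}\leqslant\frac{2h(\theta)}{\theta^2}.$$

The intervals in $\mathscr J$ are disjoint, so by Corollary 1 the sum in (9) is at most $2\Lambda$. □

**Theorem 3.** *Let $Q$ be diagonal and let $E$ be integral. For all $b$, $p$ and $\rho$, and every initial active set, the expected number of steps of the algorithm, including all restarts, is at most*

$$32\,n\Delta\,(m+l^2\Delta)\,(m+2\nu n)\big(1+3\ln(2n\Delta)\big)+4,$$

*where $\nu\leqslant q$. If $E$ is totally unimodular, this is $O\big(n(m+l^2)(m+qn)\log2n\big)$.*

**Proof.** We first show that $\omega\leqslant l\Delta$ when $l>0$. For $i\in\mathscr A_0$, the conditions $x=0$ and $d_k^{\mathrm T}y=0$ for $k\in\mathscr A_0\setminus\{i\}$ determine a line. They set certain entries of $\hat v$ to zero, so the line is spanned by a circuit $g$. The $i$th entry of $D_{\mathscr A_0}^{-1}d_j$ equals $a_j^{\mathrm T}g/a_i^{\mathrm T}g$, which has absolute value at most $\Delta$. This proves the claim, and hence

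$$\sum_j\frac1{\ell_j}=2(m-l)+2l\omega\leqslant2(m+l^2\Delta).$$

Since $m(2^{m+1}+1)\leqslant K$, Lemma 6 bounds the expected number of entries in an attempt by $4(m+l^2\Delta)\Lambda+1$. An admissible set has at least $l=|\mathscr A_0|$ elements, so there are no more deactivations than activations. The number of steps is therefore at most twice the number of entries.

By Lemma 5, the $t$th attempt is made with probability at most $2^{1-t}$, and its tolerances are independent of this event. So the expected total is at most $16(m+l^2\Delta)\Lambda+4$, which is the stated bound. □

### 4.4. Strong polynomiality and network problems

Suppose that the data are rational, $Q$ is diagonal and $E$ is totally unimodular. Only $\mathscr A$ and $u$ are carried from one pass to the next, and each tolerance has polynomially many bits. A pass solves $O(l+1)$ linear systems with the matrix of (2), and compares polynomials of degree at most $l$. It can therefore be carried out in strongly polynomial time by Gaussian elimination. Tardos's algorithm [20] finds an initial active set, or shows that there is none, in strongly polynomial time. So the whole method has strongly polynomial expected running time, and its answer is always correct.

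**Corollary 2.** *Consider a minimum cost flow problem on a network with $n\geqslant2$ arcs, with finite lower and upper bounds on each arc, and with arc costs $\frac12w_iv_i^2+\pi_iv_i$, where $w_i\geqslant0$. The algorithm solves the problem, or shows it to be infeasible, in an expected $O(n^5\log n)$ steps. If every $w_i$ is positive, the bound is $O(n^4\log n)$.*

**Proof.** Isolated nodes can be checked directly and discarded. Write each remaining conservation equation as two inequalities. Then $m\leqslant6n$, the matrix $E$ is totally unimodular, and the bounds give $D$ full row rank. For an initial active set take, on each arc with $w_i=0$, the lower bound if $\pi_i\geqslant0$ and the upper bound otherwise. Now apply Theorem 3. □

Because linear variables are allowed, Theorem 3 also covers some non-diagonal Hessians. Suppose that the quadratic term is $\frac12\sum_iw_i(e_i^{\mathrm T}v)^2$ with $w_i>0$, and that the vectors $e_i$ and $a_j$ together form a totally unimodular matrix of full row rank. We introduce variables $x_i=e_i^{\mathrm T}v$, write these equations as pairs of inequalities, and treat $v$ as the linear part. This preserves total unimodularity. Weighted graph Laplacians with bounds and difference constraints are an example.

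### 4.5. Relationship with other parametric methods

When $q=0$, every step is an exchange and the algorithm is a shadow vertex simplex method on the dual. When $l=0$, it follows the path of Lemke's method [17] for the matrix $C^{\mathrm T}Q^{-1}C$ with covering vector $u$. Klimm and Warode [16] follow a related path for network flows, with the demands as the parameter.

A customary choice of covering vector is $u=\mathbf 1$. We close by showing that the path it defines can be exponentially long in our class of problems. We use the following known fact [22,9]. For every $t$ there is a capacitated network with $O(t)$ arcs and linear costs such that the least cost $\chi(\tau)$ of sending $\tau$ units from source to sink is a convex piecewise linear function with at least $2^t$ distinct slopes on its domain $[0,V]$.

**Proposition 1.** *For every $t$ there is an SDQPP with $q=0$, $m=O(t)$ and $E$ totally unimodular such that any family of admissible sets which contains an optimal set for the SDQPP($b-\theta\mathbf 1$) for every $\theta>0$ has more than $2^t$ members.*

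**Proof.** Give the above network a supply $V$ at the source and a demand $V$ at the sink. Replace each arc $(i,j)$ of capacity $c$ by a new node of demand $c$, with uncapacitated arcs into it from $i$, at the original cost, and from $j$, at no cost. Add $c$ to the supply of $j$. This is the standard removal of capacities, and the two new arcs always carry $c$ units between them. Finally, add an uncapacitated arc from source to sink, with a cost $c_0$ smaller than every slope of $\chi$.

Let $D\lambda=\rho$ be the conservation equations with redundant rows deleted, and let $-b$ be the vector of arc costs. The dual of the SDQPP($b-\theta\mathbf 1$) is this flow problem with $\theta$ added to every cost. Up to sign and a linear function of $\theta$, its optimal value is

$$\min_{0\leqslant\tau\leqslant V}\{\chi(\tau)+(c_0+\theta)(V-\tau)\}.$$

This function has a breakpoint wherever $c_0+\theta$ is a slope of $\chi$, so it has more than $2^t$ linear pieces on $\theta>0$. Since $q=0$, the objective value given by any one admissible set is affine in $\theta$. Each piece therefore needs its own set. □

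## 5. Conclusions

We have shown that Boland's look-ahead, applied to all active constraints at once and with random tolerances, gives a dual-active-set method whose expected number of steps is polynomial in the dimensions alone when the Hessian is diagonal and the constraint matrix is totally unimodular. This class contains the network problems for which the semi-definite method was developed. The quadratic weights enter the bound only through the number of their distinct orders of magnitude, which is at most the number of quadratic variables.

The degree of the polynomial is high, and as a running time for network flows our bound does not improve on Végh's [21]. Its interest is that it holds for a method which changes the active set by one addition, deletion or exchange at a time, and needs no rescaling, rounding or fixing of variables. We have not settled whether the tolerances can be chosen deterministically, or whether a bound independent of the weights is possible when each activation must be completed before the next begins.

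## References

[1] M.J. Best, An algorithm for the solution of the parametric quadratic programming problem, in: *Applied Mathematics and Parallel Computing* (Physica, Heidelberg, 1996) 57–76.

[2] N.L. Boland, A dual-active-set algorithm for positive semi-definite quadratic programming, *Mathematical Programming* 78 (1997) 1–27.

[3] N. Boland, C.J. Goh and A.I. Mees, An algorithm for non-linear network programming: implementation, results and comparisons, *Journal of the Operational Research Society* 43 (1992) 979–992.

[4] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, Smoothed analysis of the successive shortest path algorithm, *SIAM Journal on Computing* 44 (2015) 1798–1819.

[5] T. Brunsch, A. Großwendt and H. Röglin, Solving totally unimodular LPs with the shadow vertex algorithm, arXiv:1412.5381 (2014).

[6] B. Cui, H. Li and X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465 (2026).

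[7] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete & Computational Geometry* 56 (2016) 882–909.

[8] Y. Disser and N. Mosis, Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680 (2026).

[9] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms* 15 (2019) Article 5.

[10] M. Dyer and A. Frieze, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm, *Mathematical Programming* 64 (1994) 1–16.

[11] H.J. Ferreau, C. Kirches, A. Potschka, H.G. Bock and M. Diehl, qpOASES: a parametric active-set algorithm for quadratic programming, *Mathematical Programming Computation* 6 (2014) 327–363.

[12] S. Fujishige, T. Kitahara and L.A. Végh, An update-and-stabilize framework for the minimum-norm-point problem, arXiv:2211.02560 (2022).

[13] D. Goldfarb and A. Idnani, A numerically stable dual method for solving strictly convex quadratic programs, *Mathematical Programming* 27 (1983) 1–33.

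[14] F. Granot and J. Skorin-Kapov, Some proximity and sensitivity results in quadratic integer programming, *Mathematical Programming* 47 (1990) 259–268.

[15] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *Journal of the ACM* 37 (1990) 843–862.

[16] M. Klimm and P. Warode, Parametric computation of minimum-cost flows with piecewise quadratic costs, *Mathematics of Operations Research* 47 (2022) 812–846.

[17] C.E. Lemke, Bimatrix equilibrium points and mathematical programming, *Management Science* 11 (1965) 681–689.

[18] T. Radzik, Newton's method for fractional combinatorial optimization, in: *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.

[19] R.T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in: R.C. Bose and T.A. Dowling, eds., *Combinatorial Mathematics and its Applications* (University of North Carolina Press, Chapel Hill, 1969) 104–127.

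[20] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* 34 (1986) 250–256.

[21] L.A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, *SIAM Journal on Computing* 45 (2016) 1729–1761.

[22] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* 5 (1973) 255–266.
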